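# Expressiveness of Graph Neural Networks with Node Individualization for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing graph neural networks (GNNs) can represent the solutions of linear programs, but not those of semidefinite programs (SDPs). The known invariant remedy is a higher-order network that stores an embedding for every pair of indices. We determine whether node individualization can take its place. One marked node at a time suffices for all SDPs, with memory linear in the size of the input, provided each marked copy reports back to the constraints. Without this feedback, almost linearly many marks are needed. Hierarchical Ego GNNs require nesting depth $\Omega(n/\log^3 n)$ to determine the Max-Cut relaxation or the Lovász number of an $n$-node graph, while depth $n$ always suffices. For the Lovász number the bound persists when any number of such networks are composed, and at every fixed depth the approximation ratio is polynomial in $n$.

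## 1 Introduction

GNNs are increasingly used as learned surrogates for optimization solvers. A surrogate can only be correct if it separates instances that have different answers. For linear programs, ordinary message passing does so [5]. Qian and Morris [17] recently showed that standard GNNs fail on SDPs, and that an architecture based on the two-dimensional folklore Weisfeiler–Leman test (2-FWL) succeeds. For an $n\times n$ matrix variable, a 2-FWL layer stores $n^2$ embeddings and processes $n^3$ triples, however sparse the instance is.

This leaves open whether the power and cost of 2-FWL are necessary. The usual cheaper alternative is to mark nodes and run message passing on each marked copy of the input [18, 22, 24, 25]. Soeteman and ten Cate [20] nest this operation in their Hierarchical Ego GNNs (HE-GNNs), and observe that little memory is needed because the copies can be evaluated one after another. We use this idea to answer the question, and we determine how far nesting alone can go.

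- We define *Sequential Ego GNNs*, which mark one index at a time and accumulate the results on the constraints. They approximate the feasibility, value and least-norm solution of arbitrary SDPs, without any constraint qualification. They store linearly many embeddings and cannot simulate 2-FWL.
- We prove that HE-GNNs need nesting depth $\Omega(n/\log^3 n)$ for the Max-Cut relaxation and for the Lovász number. This is optimal up to the logarithmic factor.
- We separate these two problems. Composing depth-one HE-GNNs is enough for Max-Cut. For the Lovász number, the lower bound holds for compositions of any length.

The main technical ingredient is a sparse system of parity equations that is refuted by forward substitution, but in which finding a violated equation takes almost linearly many queries.

**Related work.** Yau et al. [21] solve SDP relaxations of constraint satisfaction problems by message passing from randomly initialized vectors. Our models are deterministic and respect permutations exactly. Dawar and Wang [6] study the definability of SDPs in counting logic. Mančinska et al. [16] and Roberson and Seppelt [19] relate the Lovász number of a product graph to homomorphism counts from outerplanar graphs. This suggests applying the Cai–Fürer–Immerman construction [4] to outerplanar graphs. Those have logarithmic treedepth, so that route stops at $O(\log n)$ marks.

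Our upper bound implements a known numerical method, the dual approach to semidefinite least squares [15]. Non-neural SDP solvers with small memory are also known [23]. Our lower bound uses the parity encodings of [4, 8]. Parity systems on acyclic graphs were used to bound Weisfeiler–Leman iteration numbers in [3, 10]. Pebbling formulas, which are easy for resolution but hard for decision trees, appear in [2]. We need an analogue made of linear equations. To build it, we combine expanders at all scales, as in [7], with a closure argument from proof complexity [1].

## 2 Background and notation

We write $\oplus$ for concatenation and $\delta_{uv}$ for the Kronecker delta. Matrices carry the Frobenius inner product and norm.

**Semidefinite programs.** An instance $I$ consists of symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ and a vector $b\in\mathbb R^m$. Let $\mathcal AX=(\langle A_k,X\rangle)_k$ and $\mathcal A^*y=\sum_k y_kA_k$. Its value is

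$$\mathrm{val}(I)=\inf\{\langle C,X\rangle : \mathcal AX=b,\ X\succeq0\},$$

which is $+\infty$ if $I$ is infeasible. If the infimum is attained, $X^*(I)$ denotes the unique optimal solution of least norm. The *size* of $I$ is $n+m$ plus the number of nonzero entries in its matrices. The *support* $E(I)$ consists of the diagonal pairs and the pairs at which one of these matrices is nonzero.

**Example 2.1.** For a graph with nonnegative edge weights $W$, the Max-Cut relaxation [9] is

$$\mathrm{mc}(G)=\max\Big\{\sum_{a<b}W_{ab}\frac{1-\langle v_a,v_b\rangle}{2}:\ \|v_a\|=1\Big\}.$$

It equals $-\mathrm{val}(I)$, where $-4C$ is the Laplacian and the constraints are $X_{aa}=1$.

**Example 2.2.** The Lovász number $\vartheta(G)$ of a simple graph [13, 14] is the maximum of $\sum_a\|v_a\|^2$ over a unit vector $v_o$ and vectors $v_a$, one per node, subject to $\langle v_o,v_a\rangle=\|v_a\|^2$ and $v_a\perp v_b$ for adjacent $a,b$. This is an SDP whose size is linear in that of $G$.

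**Graph neural networks.** On a graph $(V,E)$ with edge features $e$, a GNN applies finitely many layers of the form

$$\mathrm{emb}'(v)=\mathrm{COM}\big(\mathrm{emb}(v),\ \mathrm{AGG}\{\!\{(e_{vu},\mathrm{emb}(u)):(v,u)\in E\}\!\}\big).$$

Unless stated otherwise, COM and AGG are arbitrary functions. When the input is a weighted graph, we take $E=V\times V$ and $e_{vu}=(W_{vu},\delta_{vu})$. This includes global readouts, which only strengthens our lower bounds.

**Hierarchical Ego GNNs** [20]. A HE-GNN of depth $0$ is a GNN. One of depth $d+1$ consists of a HE-GNN $\mathcal B$ of depth $d$ and a GNN $\mathcal C$. For each node $v$, it runs $\mathcal B$ on the marked embedding $u\mapsto\mathrm{emb}(u)\oplus\delta_{uv}$ and appends the output at $v$ to $\mathrm{emb}(v)$. It then runs $\mathcal C$.

A *stack of depth $d$* is a composition of any finite number of HE-GNNs of depth $d$. A network *separates* two graphs if its multisets of node outputs on them differ.

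## 3 Sequential Ego GNNs

A *Sequential Ego GNN* (SE-GNN) with $T\ge1$ rounds consists of GNNs $\mathcal B_1,\dots,\mathcal B_T$ and functions $\mathrm{COM}_0,\dots,\mathrm{COM}_T,\mathrm{OUT}$. Writing $A_0=C$, it runs as follows.

```
f_k := COM_0(b_k)                                for k = 1,...,m
for t = 1,...,T:
    e_uv := C_uv ⊕ Σ_{k≥1} (A_k)_uv f_k          for (u,v) in E(I)
    z_k := 0                                     for k = 0,...,m
    for each index u:
        h^u := output of B_t on ([n], E(I), e), started from v ↦ δ_uv
        z_k := z_k + Σ_v (A_k)_uv h^u(v)         for k = 0,...,m
    f_k := COM_t(f_k ⊕ z_k)                      for k = 1,...,m
return OUT(z_0 ⊕ Σ_k f_k)
```

The returned number is the *scalar output* $\hat p$. The *matrix output* $\hat X_{uv}$ is the first coordinate of $h^u(v)$ in the last round.

As in [20], each marked copy is discarded before the next one is created. The matrix output is emitted row by row. On an instance of size $s$, a forward pass therefore stores $O(s)$ embeddings, and a round with $\ell$ inner layers sends $O(\ell ns)$ messages.

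**Theorem 3.1.** *Fix $n,m$, a Borel probability distribution on instances, and $\varepsilon>0$. There is an SE-GNN such that, with probability at least $1-\varepsilon$:*

1. *$\hat p>1/\varepsilon$ if $\mathrm{val}(I)=+\infty$, and $\hat p<-1/\varepsilon$ if $\mathrm{val}(I)=-\infty$;*
2. *$|\hat p-\mathrm{val}(I)|\le\varepsilon$ if the value is finite;*
3. *$\|\hat X-X^*(I)\|\le\varepsilon$ if the value is attained.*

*The network uses sum aggregation, ReLU networks as message and combination functions, and embeddings whose dimension is an absolute constant.*

A dual gradient step needs a polynomial of a sparse matrix, and message passing from the mark $u$ computes its $u$-th row. The proof in the appendix makes this precise. If we only ask for separation, the number of rounds can be bounded.

**Proposition 3.2.** *If two instances with the same $n$ and $m\geq1$ have different values, then some SE-GNN with at most $2m$ rounds gives them different scalar outputs.*

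## 4 Lower bounds for hierarchical individualization

A HE-GNN of depth $n$ can mark every node of an $n$-node graph, and so determines it up to isomorphism. For SDPs, almost that much nesting is necessary. Below, $c>0$ is an absolute constant.

**Theorem 4.1.** *For infinitely many $n$, there are $n$-node graphs $G_0,G_1$ with nonnegative integer weights of magnitude $O(n)$ such that $\mathrm{mc}(G_0)>\mathrm{mc}(G_1)$, and no HE-GNN of depth at most $cn/\log^3n$ separates them.*

**Theorem 4.2.** *For infinitely many $n$, there are simple $n$-node graphs $G_0,G_1$ such that $\vartheta(G_0)>\vartheta(G_1)$, and no stack of depth at most $cn/\log^3n$ separates them.*

Neither statement restricts the width or the number of layers. At fixed depth, the gap can be amplified.

**Corollary 4.3.** *For every $d$ there is $\varepsilon_d>0$ such that, for infinitely many $n$, some $n$-node graphs with $\vartheta(G_0)\ge n^{\varepsilon_d}\vartheta(G_1)$ are not separated by any stack of depth $d$.*

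We now describe the construction behind these results.

**Parity circuits.** A *parity circuit* with $M$ gates gives, for each $\beta\in\mathbb F_2$, a linear system $\Phi_\beta$ over $\mathbb F_2$ in the variables $x_0,\dots,x_M$. For each $j\ge1$ it has a *gate equation* $x_a+x_b+x_j=0$ with $a,b<j$, where $a=b$ is allowed. It also has two *anchors*, $x_0=0$ and $x_M=\beta$. The zero assignment satisfies $\Phi_0$, and forward substitution refutes $\Phi_1$.

Suppose an adversary answers adaptive queries for the values of variables. A partial assignment is *$q$-safe* if, starting from it, the adversary can answer any $q$ further queries so that no fully assigned equation is violated. A system is $q$-safe if the empty assignment is.

**Theorem 4.4.** *For infinitely many $M$, there is a parity circuit with $M$ gates such that $\Phi_1$ is $\Omega(M/\log^3M)$-safe.*

**Doubling and rings.** The *doubled* system replaces each variable $x$ by a sum $x'+x''$. Its gate equations list their variables in the order $x_a',x_a'',x_b',x_b'',x_j',x_j''$. Doubling preserves $q$-safety: answer $0$ for $x'$, and answer $x''$ as the original adversary would answer $x$.

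Given a plain or doubled system $\Phi_\beta$, we form $\Psi_\beta$ by keeping the anchors and replacing each gate equation $y_1+\dots+y_r=0$, where $r\in\{3,6\}$, by a *ring*

$$y_i+t_{i-1}+t_i=0\qquad(i=1,\dots,r),\qquad t_r=t_0 .$$

The *hidden* variables $t_i$ are fresh for each ring. The other variables are called *main*. Given the main values, a ring is solvable exactly when its gate equation holds, and it then has two complementary solutions.

The SDP can reason around a ring, because equality of vectors is transitive. Message passing cannot do so unless the ring contains a mark. Each mark is therefore worth only a bounded number of queries (Lemma B.1).

## 5 Comparison with other models

### 5.1 Relationship with subgraph GNNs

Models that mark $k$ nodes, run a GNN on each copy independently and pool the results are simulated by HE-GNNs of depth $k+1$ with global readouts. Theorems 4.1 and 4.2 thus apply to them.

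In the Max-Cut relaxation, the constraints correspond to nodes, so feedback through node embeddings is enough.

**Proposition 5.1.** *On Max-Cut instances, an SE-GNN with $T$ rounds is simulated by a stack of $T$ depth-one HE-GNNs, and also by one HE-GNN of depth $T$. To separate all pairs of $n$-node graphs with different values of $\mathrm{mc}$, $2n$ rounds suffice, and $\Omega(n/\log^3n)$ rounds are necessary for infinitely many $n$.*

The table records which models separate all instances with different values.

| Model | Max-Cut relaxation | Lovász number |
|---|---|---|
| HE-GNN of depth $cn/\log^3n$ | no | no |
| Stack of depth between $1$ and $cn/\log^3n$ | yes | no |
| SE-GNN | yes | yes |

### 5.2 Relationship with higher-order GNNs

On instances of size $O(n)$, an SE-GNN stores $O(n)$ embeddings and sends $O(n^2)$ messages per inner layer. The corresponding figures for 2-FWL are $n^2$ and $n^3$. The update resembles the localized folklore test of Zhang et al. [24], except that only constraint embeddings survive from one round to the next. The following result shows that the full power of 2-FWL is not needed to represent SDPs.

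**Proposition 5.2.** *There are instances $\min\{\langle C,X\rangle:\mathrm{tr}\,X=1,\ X\succeq0\}$ whose matrices $C$ are distinguished by 2-FWL, but which receive the same scalar output from every SE-GNN.*

## 6 Limitations and directions for further research

**Efficiency.** Our cost comparison is per layer and concerns the forward pass. An SE-GNN may need more layers than a 2-FWL network, which can square a matrix in one step.

**Expressive power.** A factor of $\log^3n$ remains between our bounds. The gaps in Theorems 4.1 and 4.2 can be very small, and the exponent in Corollary 4.3 depends on $d$. We have not determined the depth needed for constant-factor approximation. The lower bounds also do not cover architectures that exchange messages directly between the copies of adjacent roots.

**Learning.** Our results concern representation. We report no experiments and make no claims about training or generalization.

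# Missing proofs

## A Proofs for section 3

### Proof of Theorem 3.1

**Regularization.** For $\lambda,\mu>0$, let $q_\lambda(X)=\langle C,X\rangle+\frac\lambda2\|X\|^2$. Let $p_{\lambda\mu}$ and $X_{\lambda\mu}$ be the minimum and the minimizer of

$$q_\lambda(X)+\tfrac\mu2\|\mathcal AX-b\|^2\qquad\text{over }X\succeq0. \tag{1}$$

Fix $\lambda$ and let $\mu\to\infty$. The number $p_{\lambda\mu}$ is nondecreasing in $\mu$. If it stays bounded, then $X_{\lambda\mu}$ stays bounded, since $q_\lambda$ is coercive, and all its limit points are feasible. Hence $p_{\lambda\mu}\to\infty$ on infeasible instances.

On a feasible instance, let $X_\lambda$ be the unique feasible minimizer of $q_\lambda$. Then $q_\lambda(X_{\lambda\mu})\le p_{\lambda\mu}\le q_\lambda(X_\lambda)$. It follows that $X_{\lambda\mu}\to X_\lambda$ and $p_{\lambda\mu}\to q_\lambda(X_\lambda)$.

As $\lambda\to0$, the number $q_\lambda(X_\lambda)$ decreases to $\mathrm{val}(I)$. If $X^*$ exists, then $q_\lambda(X_\lambda)\le q_\lambda(X^*)$ gives $\|X_\lambda\|\le\|X^*\|$. Every limit point of $X_\lambda$ is optimal, so $X_\lambda\to X^*$.

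All these quantities are semialgebraic in $I$, hence measurable, and pointwise convergence implies convergence in probability. Choose first $\lambda$, then $\mu$, and then a bounded set of instances of probability close to $1$. It remains to approximate $p_{\lambda\mu}$ and $X_{\lambda\mu}$ uniformly on this set.

**The dual iteration.** Let $\Pi$ be the projection onto the positive semidefinite cone, and set

$$X(y)=\tfrac1\lambda\Pi(\mathcal A^*y-C),\qquad \phi(y)=\tfrac\lambda2\|X(y)\|^2+\tfrac1{2\mu}\|y\|^2-\langle b,y\rangle .$$

The function $\phi$ is $1/\mu$-strongly convex. Its gradient $\mathcal AX(y)+y/\mu-b$ is Lipschitz with constant $\|\mathcal A\|^2/\lambda+1/\mu$. So gradient descent from $0$ with a small fixed step converges to the minimizer $\bar y$, uniformly on bounded sets of instances.

Write $\bar X=X(\bar y)$ and $Y=\mathcal A^*\bar y-C$. Since $\bar y=\mu(b-\mathcal A\bar X)$, the gradient of (1) at $\bar X$ is $\Pi(Y)-Y$. This matrix is positive semidefinite and orthogonal to $\bar X$, so $\bar X=X_{\lambda\mu}$. Substituting $\lambda\|\bar X\|^2=\langle Y,\bar X\rangle$ into (1) gives

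$$p_{\lambda\mu}=\tfrac12\big(\langle C,\bar X\rangle+\langle b,\bar y\rangle\big). \tag{2}$$

**Implementation.** Fix a sufficient number of gradient steps. All matrices that occur have spectra in a bounded interval. We can therefore replace $\Pi$ by a polynomial $\pi$ that approximates $t\mapsto\max(t,0)$ on a slightly larger interval, with arbitrarily small final error.

Let $f_k=(b_k,y_k,b_ky_k)$. The matrix $Y=\mathcal A^*y-C$ is supported on $E(I)$, and $Y_{uv}$ is a linear function of $e_{uv}$. Horner's rule computes row $u$ of $\pi(Y)$ by layers of the form

$$h(v)\leftarrow\sum_{w:(v,w)\in E(I)}Y_{vw}h(w)+a\,\delta_{uv},$$

where $a$ runs through the coefficients of $\pi$. After scaling by $1/\lambda$, the accumulators satisfy $z_k=\langle A_k,\hat X\rangle$ with $\hat X=\pi(Y)/\lambda$. Thus $\mathrm{COM}_t$ can perform the gradient step, and OUT can evaluate (2).

This uses finitely many products of bounded numbers. ReLU networks approximate them uniformly [12]. ∎

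### Proof of Proposition 3.2

Consider the $2m$ constraints of the two instances together. Let $P_t$ be the partition that groups constraints receiving equal embeddings after $t$ rounds of every SE-GNN. Running finitely many networks in parallel gives one network that realizes $P_t$. So every function that is constant on the classes of $P_t$ is the embedding after $t$ rounds of some network.

Since $P_{t+1}$ refines $P_t$, there is $t\le2m-1$ with $P_{t+1}=P_t$. In a network with more than $t+1$ rounds, the first $t+1$ rounds can then be replaced by $t$ rounds without changing the outputs on these two instances.

By Theorem 3.1, applied to a two-point distribution, some network gives different scalar outputs. Shortening it repeatedly leaves at most $t+1\le2m$ rounds. ∎

## B Proofs for section 4

### Proof of Theorem 4.4

**The construction.** Let $N=2^L$ and $K=2^{10}L$. A *unit* is a pair consisting of a *position* in $\{0,\dots,N-1\}$ and a *type* in $\{0,\dots,L-1\}$. For $0\le i<L$, an *$i$-block* is an interval of positions $B=[a2^i,(a+1)2^i)$. If $a\ge1$, we define:

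- $B^-$, the preceding $i$-block;
- $U(B)$, the $L2^i$ units with position in $B$;
- $\mathrm{In}(B)$, the $2^i$ units of type $i$ with position in $B^-$;
- $r_B=2^i/K$.

The sets $\mathrm{In}(B)$ are pairwise disjoint.

For each $g\in U(B)$ we choose a set $\Gamma_i(g)\subseteq\mathrm{In}(B)$ of at most $8$ units. For units in the first $i$-block, $\Gamma_i(g)=\emptyset$. For $T\subseteq U(B)$, let $\partial_BT$ be the set of units that lie in $\Gamma_i(g)$ for exactly one $g\in T$. We require

$$|\partial_BT|\ge2|T|\qquad\text{whenever }|T|\le r_B. \tag{3}$$

Such a choice exists. Draw $8$ independent uniform elements of $\mathrm{In}(B)$ for each $g$. If a set of size $t$ violates (3), then at least $3t$ of its $8t$ draws repeat an earlier draw. The probability that some set of size $t\le r_B$ violates (3) is therefore at most

$$\Big(\frac{eL2^i}{t}\Big)^t\,2^{8t}\Big(\frac{8t}{2^i}\Big)^{3t}\le\Big(\frac{2^{17}eL}{K^2}\Big)^t\le\Big(\frac e8\Big)^t .$$

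These bounds sum to less than $1$ over $t\ge1$.

For a map $\xi$ from units to $\mathbb F_2$, let $z_{g,i}(\xi)=\sum_{h\in\Gamma_i(g)}\xi(h)$. Each unit $g$ has the equation

$$\xi(g)=\sum_{i<L}z_{g,i}(\xi). \tag{$E_g$}$$

We obtain a parity circuit by treating the units in order of position. For each unit, start from $x_0$ and add its inputs one at a time, first those in $\Gamma_0(g)$, then those in $\Gamma_1(g)$, and so on. The last partial sum is the variable of $g$. A unit without inputs is computed as $x_0+x_0$. The output $x_M$ is the variable of the last unit $g^*$, which has position $N-1$. We have $N\le M\le8NL^2$.

**The adversary's state.** Call a set $S$ of units *closed* if, for every block $B$ with $|S\cap\mathrm{In}(B)|\le r_B$ and every $T\subseteq U(B)$,

$$|T|\le r_B\ \text{ and }\ \partial_BT\subseteq S\quad\Longrightarrow\quad T\subseteq S .$$

Call a position $\tau$ *quiet* for $S$ if, for each $\ell\ge1$, at most $\ell/(4K)$ units of $S$ have positions in $[\tau,\tau+\ell)$. Let $\tau(S)$ be the largest quiet position.

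The adversary maintains a closed set $S$ and a map $\xi$ such that

- (a) $E_g$ holds for all $g\in S$;
- (b) $\xi(g^*)=1$;
- (c) $\xi$ vanishes at all positions below $\tau(S)$.

Initially $S=\emptyset$, which is closed by (3), and $\xi$ is the indicator of $g^*$.

We claim that the adversary can serve $\lfloor N/(8K)\rfloor$ adaptive *requests*. A request names a unit, which must be put into $S$. Once a unit $g$ is in $S$ at the end of a request, $\xi(g)$ and all $z_{g,i}(\xi)$ must never change again.

**Updating $S$.** Add the requested unit. Then, as long as some pair $B,T$ violates closedness, add $T$.

Let $Z_B$ be the union of all sets ever added on behalf of $B$. We show that $|Z_B|\le\frac12|S\cap\mathrm{In}(B)|$ at all times. When a set $T$ is about to be added, $|S\cap\mathrm{In}(B)|\le r_B$. So $|Z_B|\le r_B/2$ by induction, and $|T|\le r_B/2$ by (3). Hence (3) applies to $Z_B\cup T$. Each element of $\partial_B(Z_B\cup T)$ lies in the boundary of one of the sets forming this union, and so lies in $S\cap\mathrm{In}(B)$. This gives the bound for $Z_B\cup T$.

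Since the sets $\mathrm{In}(B)$ are disjoint, after $R$ requests we have $|S|\le R+|S|/2$. Thus $|S|\le2R\le N/(4K)$.

A quiet position still exists. Scan from left to right, and at each uncovered position that is not quiet, take an interval witnessing this. The resulting intervals are disjoint, cover all such positions, and have total length less than $4K|S|\le N$.

**Updating $\xi$.** Let $S$ be the old set, $S'$ the new one, and $\tau=\tau(S')$. Since $S\subseteq S'$, we have $\tau\le\tau(S)$.

Call a block $B$ *eligible* if $B^-$ exists and lies in $[\tau,N)$. Every singleton block after $\tau$ is eligible, so the maximal eligible blocks partition the positions greater than $\tau$.

Let $B$ be a maximal eligible $i$-block. The dyadic interval of length $2^{i+1}$ containing it is not eligible, so it starts before $\tau+2^{i+1}$. Hence $B^-\cup B\subseteq[\tau,\tau+2^{i+2})$. As $\tau$ is quiet for $S'$,

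$$|S\cap\mathrm{In}(B)|\le r_B\qquad\text{and}\qquad|S'\cap U(B)|\le r_B. \tag{4}$$

Process the maximal eligible blocks from right to left. At an $i$-block $B$, let $\mathrm{err}(g)\in\mathbb F_2$ indicate whether $E_g$ currently fails. We add to $\xi$ a map $\eta$, supported on $\mathrm{In}(B)\setminus S$, such that

$$\sum_{h\in\Gamma_i(g)}\eta(h)=\mathrm{err}(g)\qquad\text{for all }g\in S'\cap U(B).$$

To see that this system is solvable, suppose the left-hand sides indexed by a set $T$ sum to the zero form. Then $\partial_BT\subseteq S$. By (4) and the closedness of $S$, we get $T\subseteq S$. The error vanishes on $S$, so the right-hand sides also sum to zero.

Adding $\eta$ changes $\xi$ only at units outside $S$ with positions in $B^-$. Among the sums $z_{g,j}$, it changes only those with $j=i$ and $g\in U(B)\setminus S$. It therefore preserves all the frozen values, keeps the error zero on $S$, and does not affect equations to the right of $B$. It establishes $E_g$ for all $g\in S'\cap U(B)$.

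At the end, $\xi$ still vanishes below $\tau$. This gives (c), and it gives $E_g$ for units below $\tau$. No unit of $S'$ has position $\tau$, by quietness with $\ell=1$. So (a) holds. Finally, $g^*$ lies in no set $\mathrm{In}(B)$, so (b) holds. This proves the claim.

**Answering circuit queries.** Answer $0$ for $x_0$. Any other variable is a partial sum of some unit $g$, equal to $z_{g,0}+\dots+z_{g,i-1}$ plus a sum over a subset of $\Gamma_i(g)$. Request $g$ and all members of $\Gamma_i(g)$, and answer with the value of this partial sum under $\xi$. This takes at most $9$ requests, and the value is frozen from then on.

If the variable of a unit $h$ is queried, the answer equals $\xi(h)$ by (a). So every fully assigned gate equation holds, and the anchor $x_M=1$ holds by (b). Thus $\Phi_1$ is $\lfloor N/(72K)\rfloor$-safe, and $N/K=\Omega(M/\log^3M)$. ∎

### From queries to marks

The nodes of our graphs will be pairs $(c,\alpha)$. Here $c$ is a *cell*, meaning an equation of $\Psi_\beta$, a single variable, or the empty set, and $\alpha$ is an assignment to the variables of $c$. Corresponding equations of $\Psi_0$ and $\Psi_1$ count as the same cell.

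A total assignment $s$ *fits* $c$ if $c$ is not an equation, or if $s$ satisfies the version of $c$ in $\Psi_1$. The *shift* by $s$ is the map $(c,\alpha)\mapsto(c,\alpha+s|_c)$.

We call $G_0,G_1$ *shift-compatible* if they have the same cells and the following holds. Whenever $s$ satisfies the anchors of $\Psi_1$ and fits cells $c,c'$, the shift maps the nodes of $G_0$ in these cells bijectively to those of $G_1$, and preserves the weights between them.

**Lemma B.1.** *Suppose the plain or doubled system $\Phi_1$ is $(6d+5)$-safe and $G_0,G_1$ are shift-compatible. Then there is a cell-preserving bijection between their nodes under which the outputs of every HE-GNN of depth at most $d$ agree. This holds for any input embedding that is a function of the cell.*

*Proof.* We give a strategy in the style of the bijective pebble game [11].

A *configuration* $(\bar m;v)$ consists of $k\le d$ marked nodes and a current node. A ring is *marked* if one of its hidden variables occurs in the cell of a marked node. For configurations in $G_0$ and $G_1$, write $(\bar m;v)\sim(\bar m';v')$ if there are a partial assignment $\rho$ to the main variables and a total assignment $s\supseteq\rho$ such that:

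1. $\rho$ assigns all main variables of the anchors, the marked cells and the marked rings;
2. for each main variable $x$, the assignment $\rho\cup\{x\mapsto s(x)\}$ is $6(d-k)$-safe for $\Phi_1$;
3. $s$ satisfies all marked rings and fits the cell of $v$;
4. the shift by $s$ maps $(\bar m;v)$ to $(\bar m';v')$.

Conditions 1 and 2 imply that $s$ satisfies the anchors. If $\rho$ is $(6(d-k)+1)$-safe, condition 2 can be met by letting $s(x)$ be the answer the adversary would give if $x$ were queried next.

Related configurations with $k=0$ exist. Query the at most four anchor variables to obtain $\rho$, choose the main values of $s$ as just described, and choose the hidden values to fit one cell.

The relation has three properties. Suppose $(\bar m;v)\sim(\bar m';v')$.

**(i)** *The nodes $v,v'$ have the same cell, and $v=m_j$ exactly when $v'=m_j'$.* This follows from condition 4.

**(ii)** *There is a cell-preserving bijection $f$ such that, for every $u$, we have $(\bar m;u)\sim(\bar m';f(u))$, and the pairs $(v,u)$ and $(v',f(u))$ agree in weight and in equality.*

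Let $c$ be the cell of $v$. We define $f$ on each cell $c'$ separately. If $s$ fits $c'$, use the shift by $s$. Otherwise $c'$ is an equation of an unmarked ring, and $c'\ne c$. Rings have length at least $3$, so $c'$ has a hidden variable that does not occur in $c$. Flip it. The new assignment fits both $c$ and $c'$, and is unchanged on $c$, the main variables and the marked rings. Use the shift by this assignment. Shift-compatibility gives the claim.

**(iii)** *If $k<d$, then $(\bar m,v;v)\sim(\bar m',v';v')$.*

The cell $c$ of $v$ contains at most one main variable outside the domain of $\rho$. Add it to $\rho$ with its value under $s$. If $c$ meets the hidden variables of an unmarked ring, query the remaining main variables of that ring. At most six variables are added in total, so by condition 2 the resulting assignment $\rho'$ is $(6(d-k-1)+1)$-safe. (If $c$ has no main variable, take the first value from $s$ as well.)

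The gate equation of the newly marked ring holds under $\rho'$, so the ring has two complementary solutions. One of them agrees with $s$ on $c$. This is clear if $c$ is a single hidden variable. If $c$ is an equation, it holds because $s$ satisfies $c$ with the same main value. Use this solution, keep all other hidden values, and choose the unassigned main values to restore condition 2. This proves (iii).

Now fix marks $\bar m,\bar m'$. Call two embeddings *matched* if they agree at all $v,v'$ with $(\bar m;v)\sim(\bar m';v')$. The inputs, consisting of a function of the cell and the indicators of the marks, are matched by (i). GNN layers preserve matched embeddings by (ii).

It follows by induction on $j$ that every HE-GNN of depth $j\le d-k$ produces matched outputs on these inputs. Indeed, its inner network returns equal values at related nodes by (iii) and the induction hypothesis, and its outer network is a GNN. Taking $k=0$ and a bijection from (ii) proves the lemma. ∎

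### Proof of Theorem 4.1

Take a circuit from Theorem 4.4 and form $\Psi_\beta$ without doubling. The graph $G_\beta$ has:

- a node $o$ in the empty cell;
- nodes $(x,0)$ and $(x,1)$ for each variable $x$;
- a node $(e,\alpha)$ for each ring equation $e$ and each of the four assignments $\alpha$ that *violate* it.

Thus $n=\Theta(M)$. For unit vectors indexed by the nodes, define

$$F_\beta=\sum_x\|v_{x,0}+v_{x,1}\|^2+\sum_{(e,\alpha)}\Big\|2v_{e,\alpha}+v_o+\sum_{x\in e}v_{x,\alpha(x)}\Big\|^2+\|v_o+v_{x_0,1}\|^2+\|v_o+v_{x_M,1+\beta}\|^2 .$$

Expanding gives $F_\beta=\kappa+2\sum_{a<b}W_{ab}\langle v_a,v_b\rangle$ with nonnegative integers $W_{ab}=O(n)$. These are the weights of $G_\beta$. Neither $\kappa$ nor the total weight depends on $\beta$. So $\mathrm{mc}(G_\beta)$ equals a common constant minus $\frac14\min F_\beta$.

**The graphs are shift-compatible.** Any values for two variables of a ring equation extend to exactly one violating assignment. Hence the weight between $(x,a)$ and $(y,b)$, for $x\ne y$, does not depend on $a,b$. The contribution of the ring equations to the weight between $o$ and $(x,a)$ is likewise independent of $a$. The anchor terms are preserved by any shift satisfying the anchors of $\Psi_1$. The weight between $(e,\alpha)$ and $(x,a)$ is $2$ if $x\in e$ and $\alpha(x)=a$, and is $0$ otherwise. All remaining weights between distinct nodes depend only on their cells.

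Lemma B.1 therefore applies with $d=\Omega(n/\log^3n)$.

**The values differ.** For $\beta=0$, set $v_{x,a}=(-1)^av_o$. For each violating $\alpha$, the vector $v_o+\sum_{x\in e}v_{x,\alpha(x)}$ equals $\pm2v_o$. Choosing $v_{e,\alpha}=\mp v_o$ gives $F_0=0$.

Suppose $F_1=0$, and write $w_x=v_{x,0}=-v_{x,1}$. Consider a ring equation on variables $x,y,z$. For all signs with $\sigma_x\sigma_y\sigma_z=-1$, we have $\|v_o+\sigma_xw_x+\sigma_yw_y+\sigma_zw_z\|^2=4$. Expanding gives

$$\sigma_x\big(\langle v_o,w_x\rangle-\langle w_y,w_z\rangle\big)+\sigma_y\big(\langle v_o,w_y\rangle-\langle w_x,w_z\rangle\big)+\sigma_z\big(\langle v_o,w_z\rangle-\langle w_x,w_y\rangle\big)=0 .$$

These four sign vectors span $\mathbb R^3$, so each bracket vanishes. In particular, $w_x=v_o$ if and only if $w_y=w_z$.

The first anchor gives $w_{x_0}=v_o$. Consider a gate $x_a+x_b+x_j=0$ with $w_{x_a}=w_{x_b}=v_o$. Its first two ring equations give $w_{t_0}=w_{t_1}=w_{t_2}$, and the third gives $w_{x_j}=v_o$. By induction $w_{x_M}=v_o$, whereas the second anchor gives $w_{x_M}=-v_o$.

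The minimum of $F_1$ is attained, so it is positive. Hence $\mathrm{mc}(G_1)<\mathrm{mc}(G_0)$. ∎

### Proof of Theorem 4.2

Take a circuit from Theorem 4.4, double it, and form $\Psi_\beta$. Let $Q$ be its number of equations. The graph $G_\beta$ has a node $(e,\alpha)$ for each equation $e$, including the anchors, and each assignment $\alpha$ that *satisfies* it. Two nodes are adjacent if their assignments disagree on a shared variable.

A common shift preserves disagreement, so the graphs are shift-compatible. Since $n=\Theta(M)$, Lemma B.1 applies with $d=\Omega(n/\log^3n)$.

**Stacks do not separate the graphs.** Shifting by a solution of $\Psi_0$ is a cell-preserving automorphism of each graph. The indicators of the following sets are such solutions:

- all hidden variables of one ring;
- a pair $x',x''$, together with the hidden variable between them at each of their occurrences in a ring.

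On a ring equation, these restrict to two distinct nonzero vectors of even parity, which generate all four. On an anchor, the second kind restricts to $(1,1)$. So the automorphisms act transitively on every cell.

Suppose the input of a depth-$d$ HE-GNN is a function of the cell, the same in both graphs. Its output is then constant on each cell, and by Lemma B.1 the constants agree in the two graphs. The next network in the stack thus receives an input of the same kind. By induction, no stack of depth $d$ separates the graphs.

**The values differ.** Each cell is a clique, so every feasible solution in Example 2.2 satisfies

$$\Big\|v_o-\sum_\alpha v_{e,\alpha}\Big\|^2=1-\sum_\alpha\|v_{e,\alpha}\|^2 .$$

Hence $\vartheta(G_\beta)\le Q$, and equality requires $\sum_\alpha v_{e,\alpha}=v_o$ for every $e$. For $\beta=0$, equality is achieved by assigning $v_o$ to the nodes $(e,0)$ and the zero vector to all others.

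Suppose $\vartheta(G_1)=Q$, and take an optimal solution. For $x\in e$, let $w_x^e=\sum_\alpha(-1)^{\alpha(x)}v_{e,\alpha}$. If $x$ occurs in $e$ and $e'$, then vectors of assignments that disagree on $x$ are orthogonal. Therefore

$$\langle w_x^e,w_x^{e'}\rangle=\sum_{\alpha,\alpha'}\langle v_{e,\alpha},v_{e',\alpha'}\rangle=1 .$$

This includes the case $e=e'$. So $w_x^e$ is a unit vector $w_x$ that does not depend on $e$.

Consider consecutive ring equations $e:x'+t_{2i}+t_{2i+1}=0$ and $e':x''+t_{2i+1}+t_{2i+2}=0$. Satisfying assignments $\alpha,\alpha'$ that agree on $t_{2i+1}$ obey $\alpha(x')+\alpha'(x'')=\alpha(t_{2i})+\alpha'(t_{2i+2})$. All other pairs have orthogonal vectors. It follows that

$$\langle w_{x'},w_{x''}\rangle=\langle w_{t_{2i}},w_{t_{2i+2}}\rangle. \tag{5}$$

The first anchor gives $w_{x_0'}=w_{x_0''}$. Consider a gate $x_a+x_b+x_j=0$ with $w_{x_a'}=w_{x_a''}$ and $w_{x_b'}=w_{x_b''}$. By (5), its ring has $w_{t_0}=w_{t_2}=w_{t_4}$. Applying (5) once more gives $w_{x_j'}=w_{x_j''}$. By induction $w_{x_M'}=w_{x_M''}$, whereas the second anchor gives $w_{x_M'}=-w_{x_M''}$.

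Hence $\vartheta(G_1)<Q=\vartheta(G_0)$. ∎

### Proof of Corollary 4.3

Take graphs $G_0,G_1$ from the previous proof that are large enough for depth $d$, with $n_0$ nodes each. Consider their $t$-th strong powers. In these, distinct tuples are adjacent if they are equal or adjacent in every coordinate.

The Lovász number is multiplicative under strong products [13]. So the powers have $n=n_0^t$ nodes and ratio $n^{\varepsilon_d}$, where

$$\varepsilon_d=\frac{\log(\vartheta(G_0)/\vartheta(G_1))}{\log n_0}>0 .$$

Take tuples of cells as the new cells, and relate configurations that are related in every coordinate. Properties (i) and (iii) from Lemma B.1 are inherited. So is (ii), using the product of the coordinate bijections, which preserve both equality and adjacency to the current node. Coordinatewise automorphisms act transitively on each new cell. The argument for stacks therefore applies unchanged. ∎

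## C Proofs for section 5

### Proof of Proposition 5.1

Identify the constraint $X_{uu}=1$ with the node $u$. The feature $e_{uv}$ is determined by $W_{uv}$, $\delta_{uv}$, the weighted degree of $u$, and $f_u$. Moreover, $z_u=h^u(u)$. So one round is a depth-one HE-GNN applied to the embedding $f$. With one more inner layer, node $u$ also stores $\sum_vC_{uv}h^u(v)$. The scalar output is then determined by the multiset of node outputs.

Next, suppose a HE-GNN $\mathcal H$ of depth $t$ is followed by a depth-one network $(\mathcal B,\mathcal C)$. Form an inner network that runs $\mathcal H$ while carrying an extra mark unchanged, and then runs the layers of $\mathcal B$ while retaining the output of $\mathcal H$. It has depth $t$. With $\mathcal C$ as the outer network, we obtain the composition at depth $t+1$. Thus $T$ rounds are simulated at depth $T$.

The bounds on the number of rounds now follow from Proposition 3.2 and Theorem 4.1. ∎

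### Proof of Proposition 5.2

Let the two matrices $C$ be the adjacency matrices of the graphs in Theorem 4.2. There is only one constraint, and every node can store a copy of its embedding. Each round of an SE-GNN is then a depth-one HE-GNN ending in a global sum. By Theorem 4.2, the scalar outputs agree.

It remains to see that 2-FWL distinguishes the graphs. Its update recolors a pair $(u,v)$ using the multiset, over all $w$, of the pairs of colors of $(u,w)$ and $(w,v)$. Adding a distinguished node $o$ that is adjacent to all others does not affect whether it separates two graphs.

In the program of Example 2.2, every constraint corresponds to a node, an edge, or $o$. So for any SE-GNN run on this program, the quantities $f_k$, $e_{uv}$ and $h^u(v)$ are attached to pairs. By induction over rounds and layers, they are determined by the stable 2-FWL colors of those pairs. Graphs that 2-FWL does not distinguish therefore receive equal scalar outputs, and have equal Lovász numbers by Theorem 3.1. Our two graphs have different Lovász numbers, so 2-FWL distinguishes them. ∎
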